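\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}

\title{Convergence of Full Gradient DQN:\\ An Elementary Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short discrete time proof that the Full Gradient DQN scheme of Avrachenkov, Borkar, Dolhare and Patil converges almost surely to a critical point of the Bellman error. It uses two convergent series and one telescoping sum. Critical points are the zeros of the averaged generalized gradient, as in the original proof. The original statement identifies these with the zeros of the Fr\'echet subdifferential. We recover that statement whenever the identification is valid, and show by a three-state example that it is false in general.

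\medskip

\noindent
{\bf AMS subject classification:} Primary 93E35, Secondary 62L20, 68T05, 90C40
\end{abstract}

\section{Introduction}

The Deep Q-Network (DQN) algorithm \cite{Mnih} fits a parametrized Q-function to a target that depends on the same parameter, and ignores this dependence when differentiating. Residual algorithms, which go back to Baird \cite{Baird}, differentiate the target too. In \cite{ABDP}, Avrachenkov, Borkar, Dolhare and Patil combined this idea with a form of experience replay and called the result Full Gradient DQN (FG-DQN). Their main theorem says that the iterates converge almost surely (a.s.) to a critical point of the Bellman error. The non-smooth geometry of this objective has since been studied by Lee and Yang \cite{LeeYang}.\\

The theorem is delicate because the gradient jumps when the greedy action changes, while the data come from a Markov chain. The side of the jump on which an iterate lies is therefore correlated with the sample used to update it. The argument in \cite{ABDP} relies on the theory of stochastic recursive inclusions with Markov noise \cite{Yaji}, a parametrized Poisson equation, and the almost supermartingale theorem. The prevailing approach to non-smooth stochastic gradient methods also passes to a differential inclusion \cite{BHS}, and then applies a chain rule along its solutions \cite{DDKL,BP,BLP}. An older approach, due to Nurminski \cite{Nurminski} and developed in \cite{MGN,EN}, stays in discrete time and treats independent samples.\\

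In this work we follow the older approach and handle both difficulties with one estimate. Over a short block of iterations, the sampled losses, measured from the start of the block, telescope to minus half the squared displacement, up to a smaller error. The losses are Lipschitz even though their gradients jump, so summation by parts averages out the Markov chain. The only limit theorem needed is the convergence of $L^2$-bounded martingales.\\

The statement in \cite{ABDP} needs one correction. Its proof works with the zeros of an averaged set-valued gradient. Its last step identifies them with the zeros of the Fr\'echet subdifferential, in terms of which the finiteness hypothesis and the conclusion are phrased. That step fails, and Section~\ref{sec:issue} shows that \emph{the Fr\'echet version of the theorem is false}. Section~\ref{sec:main} proves the theorem with the first meaning of `critical point' in both places. It also identifies, under the hypotheses as printed, the sample paths on which the printed conclusion holds. The proof of Theorem 1 can be read directly after Section~\ref{sec:setup}.

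\section{FG-DQN reinforcement learning}\label{sec:setup}

\subsection{The scheme}

Let $\{X_n\}$ be a controlled Markov chain with finite state space $S$, finite action space $A$, transition probabilities $p(y|x,u)$, rewards $r(x,u)$ and discount factor $\gamma\in(0,1)$. As in \cite{ABDP}, the actions $\{U_n\}$ follow a fixed stationary randomized policy under which every state-action pair a.s.\ has positive frequency. Thus $W_n:=(X_n,U_n)$ is an irreducible Markov chain. Let $P$ be its transition matrix and $\mu$ its stationary law.

Given a family $Q(x,u;\theta)$, $\theta\in\R^d$, the Bellman residual of a pair $w=(x,u)$ is
$$
\delta(w;\theta):=r(w)+\gamma\sum_y p(y|w)\max_vQ(y,v;\theta)-Q(w;\theta).
$$
Let $\Pi(\theta)$ be the set of greedy policies, i.e., of maps $\pi:S\to A$ such that $\pi(y)$ maximizes $Q(y,\cdot\,;\theta)$ for every $y$. With $\nabla:=\nabla_\theta$, the FG-DQN iteration is
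\begin{equation}\label{FG}
\theta_{n+1}=\theta_n-a(n)\Big(\big(\delta(W_n;\theta_n)+\varepsilon_n\big)D_{n+1}+\xi_{n+1}\Big),
\end{equation}
where
$$
D_{n+1}:=\gamma\nabla Q(X_{n+1},\pi_n(X_{n+1});\theta_n)-\nabla Q(W_n;\theta_n).
$$
Here $\pi_n\in\Pi(\theta_n)$ is given by the tie-breaking rule, $\varepsilon_n$ is the error that experience replay makes in estimating the residual, and $\{\xi_n\}$ is external i.i.d.\ noise, uniform on $[-1,1]^d$. The stepsizes are positive and satisfy
$$
\sum_na(n)=\infty,\qquad\sum_na(n)^2<\infty,\qquad a(n+1)\le a(n).
$$
Monotonicity enters \cite{ABDP} through condition (A3) of \cite{Yaji}, which is adopted in the proof there. The Appendix shows that it can be dropped for aperiodic chains, and cannot be dropped for periodic ones.

\subsection{The Bellman error and its critical points}

Put
$$
L(w;\theta):=\tfrac12\delta(w;\theta)^2,\qquad f(\theta):=\sum_w\mu(w)L(w;\theta).
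$$
The true Bellman error of \cite{ABDP} is $\bar\E=2f$. For each $\pi:S\to A$, let
$$
L_\pi(w;\theta):=\tfrac12\Big(r(w)+\gamma\sum_yp(y|w)Q(y,\pi(y);\theta)-Q(w;\theta)\Big)^2,
$$
so that $L(w;\theta)=L_\pi(w;\theta)$ when $\pi\in\Pi(\theta)$. The set-valued gradient of \cite{ABDP} and its average are the compact convex sets
$$
H(w;\theta):=\mathrm{co}\{\nabla L_\pi(w;\theta):\pi\in\Pi(\theta)\},\qquad
\bar H(\theta):=\sum_w\mu(w)H(w;\theta).
$$
We call $\theta$ a \emph{critical point} of $\bar\E$ if $0\in\bar H(\theta)$. We call it \emph{Fr\'echet critical} if $0\in\partial^-f(\theta)$, where $\partial^-f(\theta)$ is the set of $z$ with $f(\theta+\eta)\ge f(\theta)+\langle z,\eta\rangle-o(\|\eta\|)$ as $\eta\to0$. Where the greedy policy is unique, both conditions say $\nabla\bar\E(\theta)=0$.

\subsection{Assumptions}

We keep the labels of \cite{ABDP}.\\

\noindent\textbf{(C1)} (Parametrization)
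\begin{enumerate}
\item $Q$ is $C^2$ in $\theta$, and $Q$, $\nabla Q$, $\nabla^2Q$ are bounded.
\item The set of $\theta$ with more than one greedy policy is nowhere dense and Lebesgue null.
\item There are finitely many critical points, possibly none.
\end{enumerate}

\noindent\textbf{(C2)} (Stability) $\sup_n\|\theta_n\|<\infty$ a.s.\\

\noindent\textbf{(C3)} (Replay error) $\varepsilon_n\to0$ a.s.\\

In \cite{ABDP}, (C3) also contains a summability condition on the replay errors, which we do not need. The \emph{Fr\'echet version} of the assumptions, or of the theorem, is obtained by reading `Fr\'echet critical' for `critical'. This is the version printed in \cite{ABDP}.

\section{The issue with Fr\'echet critical points}\label{sec:issue}

The last step in \cite{ABDP} uses the inclusion $H(w;\theta)\subset\partial^-L(w;\theta)$. This holds if $\delta(w;\theta)>0$, since each $L_\pi$ with $\pi\in\Pi(\theta)$ then touches $L$ from below near $\theta$. It holds if $\delta(w;\theta)=0$, since then $H(w;\theta)=\{0\}$ and $\theta$ minimizes $L(w;\cdot)$. It also holds if every possible successor state of $w$ has a unique greedy action, since $L(w;\cdot)$ is then smooth near $\theta$.

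Call $\theta$ \emph{exceptional} if some pair $w$ has both a negative residual and a tie at a possible successor state. Summing the inclusions over $w$ shows that a critical point that is not exceptional is Fr\'echet critical. At an exceptional point, squaring can turn the convex corner of the maximum into a concave one, and the iterates can be trapped there.\\

\noindent\textbf{Proposition 1} There is an instance of FG-DQN, with an aperiodic chain and $\varepsilon_n\equiv0$, that satisfies the Fr\'echet version of (C1)--(C3) and has no Fr\'echet critical point.\\

\noindent\textbf{Proof:} Take $S=\{1,2,3\}$, $A=\{1,2\}$, $\gamma=\frac12$ and $d=1$. Choose actions by a fair coin. Whatever the action, state $1$ leads to $2$, state $2$ leads to $1$ or $3$ with equal probability, and state $3$ leads to $1$. The chain is aperiodic, and the states have stationary law $(\frac25,\frac25,\frac15)$.

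Let $\sigma$ be the odd function equal to $\theta$ on $[0,1]$ and to $1+\tanh(\theta-1)$ on $[1,\infty)$. It is $C^2$ with bounded first and second derivatives, $|\sigma|<2$ and $\sigma'>0$. Set $X_0=1$, $\theta_0=1$, $a(n)=1/(n+2000)$ and
$$
Q(x,u;\theta)=(u+2)\sigma(\theta),\qquad r(x,u)=R_x/u,\qquad(R_1,R_2,R_3)=(-900,800,20).
$$
The only tie is at $\theta=0$, and we break it in favor of action $1$. Since $Q$ does not depend on the state, every replayed sample gives the exact residual, so $\varepsilon_n\equiv0$. This residual is
$$
\delta(x,u;\theta)=R_x/u-\kappa\,\sigma(\theta),\qquad
\kappa:=\begin{cases}u,&\theta>0,\\ u+\frac12,&\theta\le0.\end{cases}
$$
Note that $\kappa^2\le6.25$, that $\kappa/u=1$ for $\theta>0$, and that $\kappa/u\in\{\frac54,\frac32\}$ for $\theta\le0$.

For $\theta\ne0$ we have $L'=(\kappa^2\sigma-R_x\kappa/u)\sigma'$. Under $\mu$ the state and the action are independent, and $R_x$ has mean $-36$. Hence both one-sided derivatives of $f$ are everywhere at least $(36-12.5)\sigma'>0$. There is no Fr\'echet critical point, and the Fr\'echet version of (C1) holds.\footnote{In \cite{ABDP}, item 3 of (C1) is written for the sampled Bellman error $\E$ and applied to $\bar\E$. In this example the two coincide. If the target in $\E$ is instead held fixed, $\E$ is a strictly convex quadratic in $\sigma(\theta)$ and has at most one critical point. So the hypothesis holds on either reading.}

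It remains to check (C2). Suppose $X_n=1$ and $0<\theta_n\le1$, and write $a=a(n)\le1/2000$. The chain returns to state $1$ in two or three steps, whose stepsizes lie in $[0.999a,a]$. On $[-1,1]$ the update direction is $R_x\kappa/u-\kappa^2\theta-\xi$. So each of these steps that starts in $[-1,1]$ differs from $aR_x\kappa/u$ by at most $10a$. In particular,
$$
-910a<\theta_{n+1}\le\theta_n-890a .
$$
\begin{itemize}
\item If $\theta_{n+1}>0$, the remaining one or two steps are positive and total at most $840a$.
\item If $\theta_{n+1}\le0$, the next step lies in $[990a,1210a]$, so $0<\theta_{n+2}\le1210a$. A third step, if there is one, lies in $[10a,30a]$.
\end{itemize}
In both cases the iterates stay in $[-1,1]$ and are in $(0,1]$ when the chain returns to state $1$. By induction, $|\theta_n|\le1$ for all $n$. \hfill$\Box$\\

In this example no point other than $0$ can be critical, so Theorem 1 below gives $\theta_n\to0$ a.s. Traps on the scale of the stepsize, from which bounded noise cannot escape, were recently constructed for the stochastic subgradient method in \cite{Li,LiHu}. The limits there are Clarke critical. Here the limit is not even Clarke critical, since both one-sided derivatives of $f$ at $0$ are positive. The cause is the Markov dependence: state $1$ is only ever sampled on one side of the tie.

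\section{Convergence of Full Gradient DQN}\label{sec:main}

\noindent\textbf{Theorem 1} Under (C1)--(C3), the FG-DQN iterates converge a.s.\ to a critical point of $\bar\E$, which may depend on the sample path. More generally, assume only item 1 of (C1) and (C3). Then this conclusion holds on almost every sample path on which $\{\theta_n\}$ is bounded and at most finitely many of its limit points are critical.\\

\noindent\textbf{Proof:} By item 1 of (C1), the functions $L$, $f$ and $\nabla L_\pi$ are bounded and Lipschitz in $\theta$.

\medskip

\noindent\emph{Step 1: Two convergent series.} Let $\F_n$ be the history up to time $n$, including $W_n$, $\theta_n$ and $\pi_n$. Since $E[\delta(W_n;\theta_n)D_{n+1}|\F_n]=\nabla L_{\pi_n}(W_n;\theta_n)$, we can write (\ref{FG}) as
\begin{equation}\label{SA}
\theta_{n+1}=\theta_n-a(n)\big(\nabla L_{\pi_n}(W_n;\theta_n)+M_{n+1}+e_n\big),
\end{equation}
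where $\{M_n\}$ are bounded martingale differences and $e_n:=\varepsilon_nD_{n+1}\to0$ a.s. Let $h_n$ be the row vector with entries $h_n(w):=\mathbf 1\{W_n=w\}-\mu(w)$. We claim that
\begin{equation}\label{series}
\sum_na(n)M_{n+1}\quad\mbox{and}\quad\sum_na(n)h_n\quad\mbox{converge a.s.}
\end{equation}
The first series is an $L^2$-bounded martingale. For the second, write
$$
\sum_na(n)h_n(I-P)=\sum_na(n)(h_n-h_{n+1})+\sum_na(n)(h_{n+1}-h_nP).
$$
On the right, the first series converges by Dirichlet's test, and the second is again an $L^2$-bounded martingale. By irreducibility, $I-P$ is injective on the row vectors whose entries sum to zero. This proves (\ref{series}).

The rest is deterministic. Fix a path as in the statement on which (\ref{series}) holds and $e_n\to0$. On it, $\|\theta_{n+1}-\theta_n\|=O(a(n))$.

\medskip

\noindent\emph{Step 2: Descent on average.} Let $\theta_{n_k}\to\theta^*$ with $n_k\uparrow\infty$. For $t>0$, let $J_k$ be the shortest block of consecutive indices starting at $n_k$ whose stepsizes total at least $t$. This total tends to $t$. We claim that if $c:=\mathrm{dist}(0,\bar H(\theta^*))>0$, then for all small $t>0$,
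\begin{equation}\label{descent}
\limsup_{k\to\infty}\sum_{n\in J_k}a(n)\big(f(\theta_n)-f(\theta^*)\big)<0 .
\end{equation}
In what follows $n\in J_k$, and $k$ exceeds a threshold that may depend on $t$. The constants in $O(\cdot)$ do not depend on $t,k,n$, and $o(1)$ refers to $k\to\infty$ with $t$ fixed.

We have $\theta_n-\theta^*=O(t)$. An action that is not greedy at $\theta^*$ is not greedy nearby, so $\pi_n\in\Pi(\theta^*)$ when $t$ is small. Put
$$
g_n:=\nabla L_{\pi_n}(W_n;\theta^*)\in H(W_n;\theta^*),\qquad
s_n:=\sum_{j=n_k}^{n-1}a(j)g_j,\qquad s:=\sum_{j\in J_k}a(j)g_j .
$$
Now sum (\ref{SA}) from $n_k$ to $n-1$. The $j$th gradient is $g_j+O(t)$, and the noise terms contribute $o(1)$ uniformly in $n$. Hence $\theta_n-\theta^*=-s_n+O(t^2)$.

Let $b_n(w):=L(w;\theta_n)-L(w;\theta^*)$. The smooth function $L_{\pi_n}$ agrees with $L$ at both $\theta_n$ and $\theta^*$, so Taylor's formula gives
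$$
b_n(W_n)=\langle g_n,\theta_n-\theta^*\rangle+O(t^2)=-\langle g_n,s_n\rangle+O(t^2).
$$
Since $2a(n)\langle g_n,s_n\rangle=\|s_{n+1}\|^2-\|s_n\|^2-a(n)^2\|g_n\|^2$ and $\sum_{n\in J_k}a(n)^2=o(1)$, the weighted sum telescopes:
\begin{equation}\label{tele}
\sum_{n\in J_k}a(n)b_n(W_n)=-\tfrac12\|s\|^2+O(t^3).
\end{equation}

We apply (\ref{series}) to each side of (\ref{tele}). On the right, the indices with $W_n=w$ have total weight $t\mu(w)+o(1)$, and the weighted mean of their $g_n$ lies in the convex set $H(w;\theta^*)$. Thus $s$ is within $o(1)$ of $t\bar H(\theta^*)$, and $\|s\|\ge ct-o(1)$. On the left,
$$
b_n(W_n)=f(\theta_n)-f(\theta^*)+\sum_wh_n(w)b_n(w).
$$
On $J_k$, the partial sums of $a(n)h_n(w)$ are uniformly $o(1)$, while $b_n(w)$ has size and total variation $O(t)$ because $L$ is Lipschitz. Summation by parts gives $\sum_{n\in J_k}a(n)h_n(w)b_n(w)=o(1)$. So the left hand side of (\ref{descent}) is at most $-\frac12c^2t^2+O(t^3)$, which proves the claim.

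\medskip

\noindent\emph{Step 3: Convergence.} Suppose $f(\theta_n)$ does not converge. Choose $\alpha<\beta$ strictly between its lower and upper limits, with $\alpha$ different from the finitely many values of $f$ at critical limit points. There are then $n_k\le m_k$, with $n_k\uparrow\infty$, such that
$$
f(\theta_{n_k-1})<\alpha\le f(\theta_n)\quad\mbox{for }n_k\le n\le m_k,\qquad f(\theta_{m_k})>\beta .
$$
Pass to a subsequence along which $\theta_{n_k}\to\theta^*$. Then $f(\theta^*)=\alpha$, so $\theta^*$ is not critical. For small $t$ and large $k$ we have $f(\theta_n)=\alpha+O(t)<\beta$ on $J_k$, so $J_k$ ends before $m_k$. Every term in (\ref{descent}) is then nonnegative, a contradiction.

Thus $f(\theta_n)$ converges. For any limit point $\theta^*$, the sum in (\ref{descent}) therefore tends to zero, and Step 2 shows that $\theta^*$ is critical. In particular, there are finitely many limit points. A bounded sequence whose increments tend to zero has a connected set of limit points, so there is exactly one. \hfill$\Box$\\

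The next statement says how much of the Fr\'echet version is true.\\

\noindent\textbf{Corollary 1} Assume the Fr\'echet version of (C1)--(C3). Then a.s., exactly one of the following holds:
\begin{enumerate}
\item[(i)] $\{\theta_n\}$ converges to a Fr\'echet critical point of $\bar\E$;
\item[(ii)] $\{\theta_n\}$ has a limit point that is critical but not Fr\'echet critical.
\end{enumerate}
In particular, (i) holds a.s.\ if every critical point is Fr\'echet critical, e.g., if none is exceptional.\\

\noindent\textbf{Proof:} The alternatives exclude each other. If (ii) fails, all critical limit points are Fr\'echet critical and hence finite in number, so Theorem 1 gives (i). \hfill$\Box$\\

By Proposition 1, alternative (ii) can have probability one. We add two remarks on the hypotheses.

\begin{enumerate}
\item The proof uses neither item 2 of (C1) nor the density of $\xi_n$. The iterates may land on ties, and the external noise may be omitted.

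\item If replay averages over all past transitions from the current pair, (C3) is automatic. Indeed, the empirical transition probabilities $\hat p_n$ converge a.s.\ to $p$, and
$$
|\varepsilon_n|\le\gamma\sup|Q|\,\max_w\sum_y|\hat p_n(y|w)-p(y|w)| .
$$
\end{enumerate}

\subsection{Comparison with earlier proofs}

The proof in \cite{ABDP} expands the Bellman error between consecutive iterates with a remainder $O(a(n)^2)$. This is not justified when a tie lies between them. Step 2 expands between an iterate and a nearby limit point, and these always share a greedy policy. One could instead combine the tracking theorem of \cite{Yaji} with a chain rule for $\bar H$ as in \cite{BP} and a Lyapunov argument as in \cite{BHS,DDKL}. The estimate (\ref{tele}) makes the differential inclusion, the tracking theorem and the chain rule unnecessary.

The closest earlier argument is that for generalized differentiable functions in \cite{MGN,EN}. We owe to it the plan of proving descent near a non-critical limit point, and the idea of testing the current gradient against the sum of the preceding ones. The level crossing in Step 3 is Nurminski's device \cite{Nurminski}. In that line of work one selects a single index at which the objective has dropped. With Markov data, such an index would show a drop only in the one summand $L(W_n;\cdot)$. We sum over the whole block, which removes the selection and gives a quantity that can be averaged over the chain. Passing to function values before averaging is familiar from convex incremental subgradient methods; see, e.g., \cite{RNV}. Here the shared greedy policy takes the place of convexity.

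\section{Conclusions and future directions}

Convergence of FG-DQN follows from the two series (\ref{series}) and the telescoping estimate (\ref{tele}). The limit is a zero of $\bar H$, and in general it need not be Fr\'echet or Clarke critical. We close with two remarks.

\begin{enumerate}
\item The sampling scheme enters only through (\ref{SA}) and (\ref{series}). Both hold for the i.i.d.\ and round robin schemes mentioned in \cite{ABDP}, and for Baird's double sampling. Theorem 1 therefore covers these as well.

\item Proposition 1 uses the boundedness of the external noise. We have not determined whether unbounded noise, such as Gaussian noise, rules out alternative (ii) of Corollary 1. For the stochastic subgradient method, a related question is treated in \cite{LiHu}.
\end{enumerate}

\bigskip

\noindent\textbf{\large Appendix: Stepsizes that are not monotone}

\bigskip

Monotonicity was used only to prove that $\sum_na(n)h_n$ converges. For aperiodic $P$, this follows instead from a time dependent form of the usual martingale decomposition of Markov noise. On the row vectors whose entries sum to zero, $\|P^j\|$ decays geometrically. On that space put $B_n:=\sum_{j\ge0}a(n+j)P^j$. The Cauchy--Schwarz inequality gives $\sum_n\|B_n\|^2<\infty$. Since $B_n=a(n)I+PB_{n+1}$,
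$$
a(n)h_n=(h_nB_n-h_{n+1}B_{n+1})+(h_{n+1}-h_nP)B_{n+1}.
$$
The first term telescopes, with $B_n\to0$, and the second is the increment of an $L^2$-bounded martingale. So for aperiodic chains Theorem 1 needs only $\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$.

For periodic chains these two conditions do not suffice. Take two alternating states with rewards $0$ and $1$, a single action, $\gamma=\frac12$, $\theta_0=0$ and $Q=4\sigma(\theta/2)$, with $\sigma$ as in Proposition 1. The only critical point, in either sense, is $\frac12$. On $[-2,2]$ the iteration reads
$$
\theta_{n+1}=(1-a(n))\theta_n+a(n)\big(r(W_n)-\xi_{n+1}\big),
$$
so it stays in that interval. Start in the first state, and let $a(n)=(n+2)^{-1}$ for even $n$ and $a(n)=(n+2)^{-2}$ for odd $n$. Then $\sum_na(n)(r(W_n)-\xi_{n+1})$ converges a.s. Kronecker's lemma, with weights $\prod_{j\le n}(1-a(j))^{-1}$, gives $\theta_n\to0\neq\frac12$ a.s.

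\begin{thebibliography}{99}

\bibitem{ABDP} K. E. Avrachenkov, V. S. Borkar, H. P. Dolhare and K. Patil, Full gradient DQN reinforcement learning: a provably convergent scheme. In \emph{Modern Trends in Controlled Stochastic Processes: Theory and Applications, Volume III}, Springer, 2021. arXiv:2103.05981.

\bibitem{Baird} L. Baird, Residual algorithms: reinforcement learning with function approximation. \emph{Proc.\ 12th International Conference on Machine Learning} (1995), 30--37.

\bibitem{BHS} M. Bena\"im, J. Hofbauer and S. Sorin, Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.} 44 (2005), 328--348.

\bibitem{BLP} J. Bolte, T. Le and E. Pauwels, Subgradient sampling for nonsmooth nonconvex minimization. arXiv:2202.13744, 2022.

\bibitem{BP} J. Bolte and E. Pauwels, Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math.\ Program.} 188 (2021), 19--51.

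\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, Stochastic subgradient method converges on tame functions. \emph{Found.\ Comput.\ Math.} 20 (2020), 119--154.

\bibitem{EN} Yu.\ M. Ermoliev and V. I. Norkin, Stochastic generalized gradient method for nonconvex nonsmooth stochastic optimization. \emph{Cybernetics and Systems Analysis} 34 (1998), 196--215.

\bibitem{LeeYang} D. Lee and H. Yang, Bellman residual minimization for control: geometry, stationarity, and convergence. arXiv:2601.18840, 2026.

\bibitem{Li} J. Li, Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.

\bibitem{LiHu} S. Li and J. Hu, Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.

\bibitem{MGN} V. S. Mikhalevich, A. M. Gupal and V. I. Norkin, \emph{Nonconvex Optimization Methods} (in Russian). Nauka, Moscow, 1987.

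\bibitem{Mnih} V. Mnih et al., Human-level control through deep reinforcement learning. \emph{Nature} 518 (2015), 529--533.

\bibitem{Nurminski} E. A. Nurminski, \emph{Numerical Methods for Solving Deterministic and Stochastic Minimax Problems} (in Russian). Naukova Dumka, Kiev, 1979.

\bibitem{RNV} S. S. Ram, A. Nedi\'c and V. V. Veeravalli, Incremental stochastic subgradient algorithms for convex optimization. \emph{SIAM J. Optim.} 20 (2009), 691--717.

\bibitem{Yaji} V. G. Yaji and S. Bhatnagar, Stochastic recursive inclusions with non-additive iterate-dependent Markov noise. \emph{Stochastics} 90 (2018), 330--363. arXiv:1607.04735.

\end{thebibliography}

\end{document}
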